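# The Price of Completeness for EFM and EFX Is Unbounded under Unscaled Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much social welfare is lost by requiring a fair allocation to hand out every good, when agents have additive utilities. For envy-freeness up to one good (EF1), nothing is lost. Li, Liu, Lu, Tao and Tao asked whether this property, called resource monotonicity, extends to envy-freeness for mixed goods (EFM). We show that it fails, and that for unscaled utilities it does not hold up to any constant factor. With $n$ agents, discarding a single good can multiply the best EFM welfare by $\Omega(\log\log n)$. The same bound holds for envy-freeness up to any good (EFX) and its mixed-goods version (EFXM), on instances where complete fair allocations exist. For scaled utilities, we obtain a factor of $2-o(1)$.

On the positive side, some complete EFM allocation always attains one fifth of the maximum Nash welfare, and the price of EFM for scaled utilities remains $\Theta(\sqrt n)$ when nothing may be discarded.

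## 1 Introduction

Fair division asks how to share resources among agents with different preferences. Envy-free allocations of all the goods need not exist when goods are indivisible, and two relaxations have become standard. EF1 allows envy that disappears when some good is removed from the envied bundle [Lipton et al., 2004]. EFX requires it to disappear whichever good is removed [Caragiannis et al., 2019b]. For a mixture of divisible and indivisible goods, EFM forbids envy towards a bundle containing anything divisible and applies EF1 to the other bundles [Bei et al., 2021a]. Using EFX in place of EF1 gives EFXM [Nishimura and Sumita, 2023].

The *price of fairness* compares the optimal social welfare with the best welfare of a fair allocation. For each of these notions, it is $\Theta(\sqrt n)$ for scaled utilities and $\Theta(n)$ for unscaled utilities [Barman et al., 2020; Bei et al., 2021b; Bu et al., 2022; Li et al., 2024]. For EFX, EFM and EFXM, however, the price is defined with permission to discard goods.

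This permission is of no use under EF1, because envy-cycle elimination completes any partial EF1 allocation without hurting anyone. Under EFX, Bu et al. [2022] showed that it can increase welfare. Li et al. [2024] left the case of EFM open. The question is especially natural there, since complete EFM allocations always exist.

In this paper, we measure the value of discarding goods by the *price of completeness*: the worst ratio between the best welfare of a fair allocation and the best welfare of a complete fair allocation. Table 1 summarizes our bounds. We highlight three findings.

- **Resource monotonicity fails for EFM, even approximately.** For unscaled utilities, it fails with five agents, and the loss is unbounded as the number of agents grows.
- **No constant-factor completion theorem holds for EFX with unscaled utilities.** In our instances, an exactly envy-free allocation omits just one good. Complete EFX allocations exist, but one fixed agent loses all but an $O(1/\log\log n)$ fraction of her utility in every one of them.
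- **Complete EFM allocations still have good worst-case guarantees.** They can attain one fifth of the maximum Nash welfare. For scaled utilities, they can also attain the $O(\sqrt n)$ welfare ratio that Li et al. [2024] proved using partial allocations.

**Table 1: Price of Completeness for $n$ Agents with (Un)Scaled Utilities**

| | EF1 | EFM | EFX / EFXM |
|---|---|---|---|
| Previously known | $1$ | open whether $>1$ | $>1$ [Bu et al., 2022] |
| Unscaled (Thm. 4.1) | $1$ | $\Omega(\log\log n)$ | $\Omega(\log\log n)$ |
| Scaled (Thm. 4.1) | $1$ | $\ge 2-o(1)$ | $\ge 2-o(1)$ |

### 1.1 Additional Related Work

Chaudhury et al. [2020] found a partial EFX allocation that no complete EFX allocation Pareto dominates. A recent preprint shows that one cannot guarantee every agent a fraction above $2/3$ of her utility, even when the complete allocation need only satisfy a relaxation of EFX [arXiv:2612.49635, Proposition 1]. To our knowledge, no unbounded loss was known. Discarding can also increase envy-free welfare in cake cutting when pieces must be connected [Arzi et al., 2016]. Our bundles are unconstrained.

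For indivisible goods, Caragiannis et al. [2019a] obtain EFX and half of the maximum Nash welfare by discarding goods. For mixed goods, maximizing Nash welfare can violate EFM [Bei et al., 2021a], though it guarantees EFM for some restricted utilities [Nishimura and Sumita, 2023].

Our lower bound uses digraphs that have no short cycles and in which every small set of vertices has a common out-neighbor. Anbalagan et al. [2015] proved that such digraphs exist, using a theorem of Haight, in their study of approximate Nash equilibria.

## 2 Preliminaries

There are $n$ agents, a finite set $M$ of indivisible goods, and a finite set $D$ of homogeneous divisible goods, which we also call *cakes*.

**Utilities.** A bundle is a pair $(M',\mathbf x)$ with $M'\subseteq M$ and $\mathbf x\in[0,1]^D$. Utilities are non-negative and additive:
$$u_i(M',\mathbf x)=\sum_{g\in M'}u_i(g)+\sum_{d\in D}x_d\,u_i(d).$$
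They are *scaled* if each agent values all the goods together at $1$. For *unscaled* utilities, no normalization is imposed.

**Allocations.** An allocation $\mathcal A=(A_1,\dots,A_n)$ gives out each indivisible good at most once, and at most the whole of each cake. It is *complete* if everything is given out. An allocation *dominates* another if it gives every agent at least as much utility.

**Social Welfare.** We write $\mathsf{SW}(\mathcal A)=\sum_i u_i(A_i)$ and let $\mathsf{OPT}$ be its maximum, which we assume is positive. The *Nash welfare* of $\mathcal A$ is $(\prod_i u_i(A_i))^{1/n}$.

**Fairness Notions.** Agent $i$ *envies* a bundle $T$ if $u_i(T)>u_i(A_i)$. An allocation is *envy-free* if none of its bundles is envied.

**Definition 2.1 (EFM and EFXM).** An allocation is *EFM* if, whenever $i$ envies $A_j$, the bundle $A_j$ contains no cake and $u_i(A_i)\ge u_i(A_j\setminus\{g\})$ for some $g\in A_j$. It is *EFXM* if the same holds for every $g\in A_j$, including goods that $i$ values at zero. When $D=\emptyset$, these notions are called *EF1* and *EFX*, respectively.

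Both notions are unaffected by rescaling an agent's utilities. Each is described by finite unions and intersections of weak inequalities, so the EFM allocations and the EFXM allocations form compact sets. A complete EFM allocation always exists [Bei et al., 2021a].

### 2.1 Price of Completeness

**Definition 2.2.** Let $P$ be a fairness notion. For an instance admitting a complete $P$ allocation, the *price of completeness* is
$$\frac{\max\{\mathsf{SW}(\mathcal A):\mathcal A\text{ satisfies }P\}}{\max\{\mathsf{SW}(\mathcal A):\mathcal A\text{ is complete and satisfies }P\}}.$$
The price of completeness for $n$ agents is the supremum over such instances, with $D=\emptyset$ for EF1 and EFX.

Resource monotonicity for EFM, as defined by Li et al. [2024], says that this ratio always equals $1$.

## 3 Five Agents

We begin with a small counterexample.

**Theorem 3.1.** *For five agents with unscaled utilities, resource monotonicity fails for EFM.*

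*Proof.* Consider the following utilities, where $g_0,\dots,g_4$ are indivisible and $\Lambda>0$. Regard each of the cakes $d_1,d_2$ as six units.

| | $g_0$ | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|---|---|---|---|---|
| Agent 1 | 4 | 15 | 17 | 16 | 0 | 6 | 0 | 20 |
| Agent 2 | 4 | 17 | 15 | 0 | 16 | 0 | 6 | 20 |
| Agent 3 | 0 | 0 | 20 | 19 | 0 | 6 | 0 | 20 |
| Agent 4 | 0 | 20 | 0 | 0 | 19 | 0 | 6 | 20 |
| Agent 5 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | $\Lambda$ |

Give $g_i$ to agent $i$ for $1\le i\le4$. Split $d_1$ in the ratio $5:1$ between agents 1 and 3, and split $d_2$ likewise between agents 2 and 4. Give $d_3$ to agent 5 and discard $g_0$. This allocation is envy-free.

Suppose that a complete EFM allocation gives all of $d_3$ to agent 5. Each other agent then needs utility at least $20$. She must therefore hold exactly one of $g_1,\dots,g_4$, and value it positively. In particular, one of agents 1 and 3 holds $g_3$, and the other holds $g_1$ or $g_2$. By symmetry, assume that neither holds $g_0$.

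**Case 1: agents 1 and 3 hold $g_2$ and $g_3$.** If agent 1 holds $g_2$, she needs three units of $d_1$. Agent 3 then values that bundle at $23$ or more and needs four units. If agent 1 holds $g_3$, she needs four units, and agent 3 needs three for the same reason. Only six units exist.

**Case 2: agents 1 and 3 hold $g_1$ and $g_3$.** Now each agent $i\le4$ holds $g_i$. The split of $d_1$ must be $5:1$, so agent 1 has utility $20$. Consider the holder of $g_0$.

- If it is agent 2, she needs cake, and agent 1 values her bundle at $21$ or more.
- If it is agent 4, the split of $d_2$ must be $5:1$. Agent 2 then has utility $20$ and values agent 4's bundle at $21$.
- If it is agent 5, agent 1 values her bundle at $24$.

Each possibility violates EFM.

By compactness, there is $\eta>0$, independent of $\Lambda$, such that agent 5 receives at most a $1-\eta$ fraction of $d_3$ in every complete EFM allocation. For large $\Lambda$, the other agents cannot make up her loss of $\eta\Lambda$. ∎

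## 4 Arbitrary Number of Agents

### 4.1 Price of Completeness for EFX / EFM / EFXM

**Theorem 4.1.** *For each of EFM, EFXM and EFX, the price of completeness for $n$ agents is $\Omega(\log\log n)$ for unscaled utilities and at least $2-o(1)$ for scaled utilities. These bounds are witnessed by allocations that discard only one indivisible good. For EFXM and EFX, those allocations are envy-free.*

The idea is as follows. One agent, the collector, holds $q$ gems. She can keep three of them only if every other agent reaches a target utility. Under these targets, a spare indivisible good can be placed only by displacing another good, which must displace another, and so on. The displacements follow the arcs of a digraph and must close into a short cycle. We choose a digraph with no short cycles.

The existence part of the next lemma is due to Anbalagan et al. [2015, Theorem 4.4]. To bound the size, we give a direct construction that iterates the labelling idea of Alon et al. [2015].

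**Lemma 4.2.** *For every $q\ge1$, there is a digraph on $s$ vertices, where $2\le s\le2^{(q+1)3^{q+1}}$, in which every set of at most three vertices has a common out-neighbor and there is no directed cycle of length at most $q$. In particular, it has no loops.*

*Proof.* Let $L$ be a set of $3^{q+1}$ labels. A vertex is a tuple $(a,S_1,\dots,S_q)$ with $S_j\subseteq L$, $|S_j|\le3^j$ and $a\in L\setminus\bigcup_jS_j$. Draw an arc from $(a,S_1,\dots,S_q)$ to $(a',S'_1,\dots,S'_q)$ when $a\in S'_1$ and $S_j\subseteq S'_{j+1}$ for all $j<q$.

Given at most three vertices, let $S'_1$ consist of their first coordinates, and let $S'_{j+1}$ be the union of their sets $S_j$. Since $\sum_{j=1}^q3^j<|L|$, some label $a'$ lies outside all the sets $S'_j$. This gives a common out-neighbor.

After a walk of length $j\le q$, the first coordinate of the initial vertex belongs to the $j$th set of the final vertex. These two vertices are therefore different. The bounds on $s$ are immediate. ∎

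**The instance.** Fix an even $q\ge4$ and the digraph of Lemma 4.2. Call its $s$ vertices *colors*, and write $c\to v$ for an arc. Let $K=50s^2q^3$. We treat two fairness notions together using a parameter $r\in\{2,3\}$: *fair* means EFXM if $r=2$ and EFM if $r=3$.

The indivisible goods are $q$ *gems* and a number of *houses*, each of which has a color. There is one cake $d_v$ for each color $v$, measured in units. One unit of *blend* consists of $1/s$ units of each cake.

The *collector* values each gem at $\Lambda>0$ and values nothing else. The other agents are *residents*, whose types are listed in Table 2. Each resident has a *standard bundle*, and her *target* is her value for it. The *color* of a guard or broker is the color of the house in her standard bundle.

**Table 2: Types of Residents.** Here $c$ and $v$ range over the colors. Unlisted houses and cakes are worth zero.

| Type | Standard bundle | Cakes worth 1 per unit | Value of a house | Target |
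|---|---|---|---|---|
| Anchor | $K+3$ units of blend | all | $0$ | $K+3$ |
| Guard $(c,*)$ | house of color $c$, $K+2$ units of blend | all | $2$ for color $c$ | $K+4$ |
| Guard $(c,c)$ | house of color $c$, $K+2$ units of $d_c$ | $d_c$ | $2$ for color $c$ | $K+4$ |
| Guard $(c,v)$, $v\ne c$ | house of color $c$, $K-2$ units of $d_v$ | $d_v$ | $6$ for color $c$ | $K+4$ |
| Broker $v$ | house of color $v$, $K+2$ units of $d_v$ | $d_v$ | $K+1$ for colors $c\to v$; otherwise $K-2$ | $2K$ |

Each anchor or guard *likes* a set of $r$ gems and values each of them at half her target. Each broker likes a set of $r-1$ gems and values each of them at $K+1$. A resident values all other gems at zero. The numbers of residents are as follows.

- For each broker type and each set of $r-1$ gems, there are $\alpha=2q(K+4)+1$ brokers. Let $b$ be the total number of brokers.
- For each guard type and each set of $r$ gems, there are $4b$ guards. Let $h-1$ be the total number of guards and brokers.
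- There are $z$ anchors, where $z$ is any integer larger than $(K+4)(h+q)$. They are spread as evenly as possible over the sets of $r$ gems, so each set is liked by more than $q$ anchors.

The goods are the contents of all standard bundles, the gems, and one *spare* house of arbitrary color. There are thus $h$ houses, and
$$h=1+b+4b\,s(s+1)\binom qr\le2s^2q^3\,b. \tag{1}$$

The *standard allocation* gives every resident her standard bundle, gives all gems to the collector, and discards the spare house.

**Lemma 4.3.** *The standard allocation is EFM if $r=3$ and envy-free if $r=2$.*

*Proof.* Every standard bundle has at most $K+3$ units of cake. One with a house of color $c$ has at most $K+2$ units, of which at most $K-2$ are from any given $d_v$ with $v\ne c$. By Table 2 and the absence of loops, no resident values such bundles above her target. The collector envies nobody.

If $r=2$, each resident values all the gems together at no more than her target. If $r=3$, this holds after removing one gem that she likes. ∎

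The next lemma is the heart of the proof.

**Lemma 4.4.** *In every complete fair allocation, each bundle contains less than $K+4$ units of cake, and the collector holds at most two gems.*

*Proof.* Fix a complete fair allocation. Call a resident *gem-free* if she holds no gem. All but at most $q$ residents are gem-free.

**Step 1: bounding the cake in a bundle.** There are at most $(K+3)(z+h)$ units of cake, which is less than $(K+4)(z-q)$. Hence some gem-free anchor has utility less than $K+4$. She does not envy any bundle containing cake, which proves the first assertion.

**Step 2: bounding the houses in a bundle.** Let $\rho=4s^2q^3$. By (1) and $b\ge2q$, some gem-free broker holds at most $h/(b-q)\le\rho$ houses. Her utility is at most
$$(K+1)\rho+K+4\le(K-2)(2\rho+2).$$
She values every house at $K-2$ or more, so EFM implies that every bundle has at most $2\rho+3$ houses. An anchor or guard therefore values the houses in any bundle at no more than $6(2\rho+3)\le K$.

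From now on, suppose for contradiction that the collector holds at least three gems.

**Step 3: every resident reaches her target.** Let $\Gamma$ be a set of $r$ gems held by the collector. Every anchor or guard who likes $\Gamma$ reaches her target. Indeed, if $r=3$, two gems of $\Gamma$ survive the removal of any one good from the collector's bundle. If $r=2$, we apply EFXM to the removal of a gem outside $\Gamma$.

For each anchor or guard type, choose a gem-free member who likes $\Gamma$. By Step 2 she holds cake, so nobody envies her. Everyone of her type values her bundle as she does. Thus all anchors and guards reach their targets.

By Step 1, every gem-free guard must then hold a house of her own color. Take a gem-free guard of type $(v,v)$. She holds $j\ge1$ houses of color $v$ and $y>0$ units of $d_v$, with $2j+y\ge K+4$. Every broker of type $v$ values this bundle at no less than
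$$j(K-2)+y\ge K+4+j(K-4)\ge2K.$$
The bundle contains cake, so all brokers reach their targets too.

**Step 4: every guard type has a member with utility less than $K+5$.** By Steps 1 and 3, each of the $h-1$ guards and brokers holds an indivisible good. At most $h+q-3$ indivisible goods lie outside the collector's bundle. Hence
$$\text{at most $q-2$ guards and brokers hold two or more indivisible goods.} \tag{2}$$

Call a resident *regular* if she is a gem-free anchor, or if she is a guard or broker with exactly one house and no gem. By (2), at most $2q$ residents are irregular.

Define a resident's *surplus* as the number of units of cake she holds minus the number in her standard bundle. The surpluses sum to at most zero, and they satisfy the following bounds.

- The surplus of a regular anchor or guard is at least her utility minus her target, and is therefore non-negative.
- A regular broker needs at least $K-1$ units of cake, so her surplus is at least $-3$.
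- Every surplus is at least $-(K+3)$.

Consequently, at most $3b+2q(K+3)$ residents have surplus at least $1$. The number who are irregular or have surplus at least $1$ is at most $3b+2q(K+4)<4b$. Every guard type thus has a regular member with surplus less than $1$, and her utility is less than $K+5$.

**Step 5: a resident whose only indivisible good is a house of color $c$ has color $c$.** Suppose otherwise. If she is an anchor or guard, the house is worthless to her, so she holds at least $K+3$ units of cake. All guards of type $(c,*)$ then value her bundle at $K+5$ or more.

If she is a broker of type $v\ne c$, she holds at least $K-1$ units of $d_v$. All guards of type $(c,v)$ then value her bundle at $K+5$ or more. In either case, Step 4 shows that a bundle containing cake is envied.

**Step 6: the other ways to hold a house.** By Step 5, a regular broker holds a house of her own color. Her surplus is therefore also at least her utility minus her target. Repeating the count in Step 4, at most $2q(K+4)<\alpha$ residents are irregular or have surplus at least $1$. So, for every color $v$ and every set of $r-1$ gems, some broker of type $v$ likes that set and has utility less than $2K+1$.

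Let $T$ be any set of at most $r$ indivisible goods that includes a house. The colors in $T$ have a common out-neighbor, and $T$ has at most $r-1$ gems. Hence
$$\text{some broker with utility less than $2K+1$ values every good in $T$ at $K+1$.} \tag{3}$$

Consider a bundle containing a house and another indivisible good. Applying (3) to these two goods shows that the bundle is envied, so it contains no cake. Nor can it contain a third indivisible good. If $r=3$, applying (3) to all three goods contradicts EFM. If $r=2$, the envy survives removal of the third good, which contradicts EFXM.

Such a bundle therefore consists of exactly two indivisible goods, and we call it a *pair*. In particular, the collector holds no house.

An anchor or guard values a pair at no more than $6+(K+4)/2$, which is below her target. So every pair belongs to a broker. Since $(K+1)+(K-2)<2K$, she must value both of its goods at $K+1$. Thus, if a broker of type $v$ holds a pair containing a house of color $c$, then $c\to v$.

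**Step 7: a short cycle.** Let $W$ be the set of colors of brokers who hold pairs. By (2), $|W|\le q-2$.

Suppose that $c$ is the color of the spare house, or that $c\in W$. In either case, there are more houses of color $c$ than residents of color $c$ who hold exactly one indivisible good. Since the allocation is complete, Steps 5 and 6 imply that some house of color $c$ lies in a pair. Therefore $c\to v$ for some $v\in W$.

It follows that $W$ is non-empty and that each of its vertices has an out-neighbor in $W$. The digraph then has a directed cycle of length at most $q-2$, contradicting Lemma 4.2. ∎

To pass to EFX, we use the discretization technique of Li et al. [2024]. Let $I$ be our instance with $r=2$. Obtain $I^\ell$ by cutting each cake into $\ell$ equal indivisible slices.

**Lemma 4.5.** *The instance $I$ has a complete EFXM allocation. Moreover, for every $\varepsilon>0$, there is an $\ell$ such that:*

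1. *the standard allocation is feasible in $I^\ell$;*
2. *$I^\ell$ has a complete EFX allocation;*
3. *every complete EFX allocation of $I^\ell$ gives the collector at most two gems, and its welfare exceeds the best complete EFXM welfare in $I$ by at most $\varepsilon$.*

*The same holds after any rescaling of the agents' utilities.*

*Proof.* Modify the standard allocation as follows. The collector keeps two gems. Split the other gems into sets of two, and give each set, with nothing else, to an anchor who likes it. Share all the blend equally among the other anchors and the guards of types $(c,*)$. Give the spare house to one of the anchors who receive blend.

There are more than $q(K+3)$ guards of types $(c,*)$, so the common share $\mu$ of blend satisfies $K+2\le\mu\le K+3$. Every bundle has at most $\mu$ units of cake and at most one house. Thus anchors and guards of types $(c,*)$ do not envy any gem-free bundle.

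The remaining guards and the brokers retain their targets. They value the bundles containing blend at no more than $6+(K+3)/2$ and $K+1+(K+3)/2$, respectively. Together with Lemma 4.3, this shows that no gem-free bundle is envied. Every other bundle consists of two gems, and nobody envies a single gem.

This allocation is complete and EFXM. Its cake fractions are rational, as are those of the standard allocation. Statements 1 and 2 therefore hold whenever $\ell$ is a multiple of a common denominator.

For statement 3, take any sequence of complete EFX allocations with $\ell\to\infty$. Along a subsequence, the assignment of houses and gems is constant and the cake fractions converge. If a limiting bundle contains cake, it eventually contains a slice, and removing that slice shows that any envy towards it is $O(1/\ell)$. The EFX inequalities for removing a house or a gem also pass to the limit.

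The limit is thus a complete EFXM allocation of $I$. By Lemma 4.4 and continuity of welfare, statement 3 holds for all large $\ell$. None of this depends on the scale of the utilities. ∎

*Proof of Theorem 4.1.* Use $r=3$ for EFM and $r=2$ for EFXM. Complete fair allocations exist by Bei et al. [2021a] and Lemma 4.5, respectively.

The instance has $n=z+h$ agents. It exists for every $n\ge n_0(q)$, where $n_0(q)$ is bounded by a polynomial in $s$ and $q$. Lemma 4.2 gives $\log\log n_0(q)=O(q)$. For every large $n$, we may therefore take $q=\Omega(\log\log n)$.

*Unscaled utilities.* Let $\Lambda$ be the sum of the residents' values for the entire set of goods. The standard allocation has welfare at least $q\Lambda$. By Lemma 4.4, every complete fair allocation has welfare at most $2\Lambda+\Lambda$. The ratio is at least $q/3$.

*Scaled utilities.* Normalize every agent's total value to $1$, fix $q$, and let $z\to\infty$.

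Before normalization, the total amount of cake and each anchor's total value both equal $z(K+3)+O(1)$. The anchors together therefore contribute $1-o(1)$ to the welfare of the standard allocation, and at most $1+o(1)$ to that of any allocation.

The number of guards and brokers is fixed. Before normalization, each has total value at least $z(K+3)/s$, while Lemma 4.4 bounds her utility in a complete fair allocation independently of $z$. Together they contribute $o(1)$.

The collector contributes $1$ in the standard allocation and at most $2/q$ in a complete fair allocation. The ratio is therefore at least $2/(1+2/q)-o(1)$, and $q$ can be arbitrarily large.

Finally, Lemma 4.5 transfers both bounds from EFXM to EFX. ∎

### 4.2 Price of EFM for Complete Allocations

We now show that complete EFM allocations can approximate any given allocation in an average sense.

**Theorem 4.6.** *For every instance and every allocation $\mathcal O$, there are a complete EFM allocation $\mathcal A$ and non-negative integers $n_1,\dots,n_n$ with $\sum_i n_i\le n$ such that*
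$$u_i(O_i)\le(2n_i+3)\,u_i(A_i)\qquad\text{for every agent }i.$$

Our lower bound relies on bundles that combine indivisible goods with cake. The proof of Theorem 4.6 avoids such bundles until the end. We first record that leftover cake causes no difficulty, using the argument of Bei et al. [2021a].

**Lemma 4.7.** *Every EFM allocation that assigns all indivisible goods is dominated by a complete EFM allocation.*

*Proof.* Consider the EFM allocations that assign all indivisible goods and dominate the given one. Choose $\mathcal A$ among them to maximize welfare and, subject to that, the sum of the allocated cake fractions. Suppose that a non-zero vector $\mathbf y$ of cake remains.

Draw an arc $i\to j$ when $u_i(A_j)\ge u_i(A_i)$. Let $S$ be a strongly connected component with no entering arc. No arc inside $S$ represents envy, since rotating bundles along a cycle through it would preserve EFM and increase welfare. Agents outside $S$ strictly prefer their own bundles to those in $S$.

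For small $\varepsilon>0$, giving $\varepsilon\mathbf y$ to every member of $S$ therefore preserves EFM. This contradicts the choice of $\mathcal A$. ∎

Call an allocation *separated* if no bundle contains both an indivisible good and cake, and at most half of each cake is allocated. The next proof uses minimal envied subsets, as in Chaudhury et al. [2021].

**Lemma 4.8.** *Every separated EFM allocation is dominated by a complete EFM allocation.*

*Proof.* The separated EFM allocations that dominate the given one form a compact set. Choose $\mathcal A$ in this set to maximize welfare and, subject to that, the number of assigned indivisible goods. Let $U$ be the set of unassigned indivisible goods. By Lemma 4.7, we may assume that $U\ne\emptyset$. Maximality has three consequences.

1. Nobody envies $U$. Otherwise, take an inclusion-minimal envied subset of $U$, and let an agent who envies it exchange her bundle for it. This preserves EFM and increases welfare.
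2. There is no envy cycle, since rotating its bundles would increase welfare.
3. Every unenvied bundle contains cake, and hence no indivisible good. Otherwise, we could add a good of $U$ to it.

By properties 2 and 3, some agent $j$ holds a bundle $(\emptyset,\mathbf x_j)$. Let $\lambda\in[0,1]$ be smallest such that some agent $i$ satisfies
$$u_i(U,\lambda\mathbf x_j)\ge u_i(A_i).$$
Such a $\lambda$ exists because $j$ satisfies the inequality at $\lambda=1$. Nobody envies $T=(U,\lambda\mathbf x_j)$, by property 1 if $\lambda=0$ and by minimality otherwise. Since at least half of each cake is unallocated, $T$ can be formed from unallocated goods.

By property 2, there is an envy path $i_0\to\dots\to i_t=i$, possibly with $t=0$, that starts at an unenvied agent. Give $A_{i_{k+1}}$ to $i_k$ for each $k<t$, and give $T$ to $i$. No utility decreases, and the only new bundle is unenvied, so the result is EFM.

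The released bundle $A_{i_0}$ contains no indivisible good, by property 3. All indivisible goods are now assigned, and Lemma 4.7 applies. ∎

It remains to find a good separated allocation. We confine each bundle to one part of the benchmark allocation and count the bundles in each part. Related ideas for indivisible goods appear in Barman et al. [2020] and Barman and Suzuki [2026].

*Proof of Theorem 4.6.* Write $O_i=(M_i,\mathbf x_i)$ and fix $\ell\ge1$. Associate two *piles* with agent $i$. The first is $M_i$. The second consists of $\ell$ slices, each equal to $\mathbf x_i/(2\ell)$, which we treat as indivisible.

Consider the EF1 allocations in which every bundle lies within one pile and every agent $i$ has utility at least $\max_{g\in M_i}u_i(g)$, taken to be zero if $M_i=\emptyset$. Such allocations exist: give each agent her best good in $M_i$, if any. Choose one with maximum welfare. Nobody envies the unallocated part of any pile, by the argument for property 1 in Lemma 4.8.

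Let $w_i$ be agent $i$'s utility. Let $n_i'$ and $n_i''$ count the non-empty bundles in her first and second piles. Set $n_i=n_i'+n_i''$, so that $\sum_i n_i\le n$.

By EF1, agent $i$ values each bundle in her first pile at no more than $2w_i$. She values each bundle in her second pile at no more than $w_i+u_i(\mathbf x_i)/(2\ell)$. Adding the unallocated parts gives
$$u_i(M_i)\le(2n_i'+1)w_i,\qquad \frac{u_i(\mathbf x_i)}2\le(n_i''+1)w_i+\frac{n\,u_i(\mathbf x_i)}{2\ell}.$$
Consequently,
$$u_i(O_i)\le(2n_i+3)w_i+\frac{n\,u_i(\mathbf x_i)}{\ell}.$$

Let $\ell\to\infty$. Pass to a subsequence on which the numbers $n_i$ and the assignment of $M$ are constant and the cake fractions converge. Envy towards a bundle of slices is $O(1/\ell)$, and EF1 towards the other bundles passes to the limit. The limit is therefore a separated EFM allocation satisfying the required inequalities. Lemma 4.8 completes it without decreasing any utility. ∎

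**Theorem 4.9.** *Every instance has a complete EFM allocation with at least one fifth of the maximum Nash welfare. Every instance with scaled utilities has a complete EFM allocation with welfare at least $\mathsf{OPT}/\sqrt{10n}$. Thus, for scaled utilities, the price of EFM restricted to complete allocations is $\Theta(\sqrt n)$.*

*Proof.* Apply Theorem 4.6 to an allocation of maximum Nash welfare. Since $\sum_i(2n_i+3)\le5n$, the AM–GM inequality gives $\prod_i(2n_i+3)\le5^n$. This proves the first claim.

For scaled utilities, apply Theorem 4.6 to an allocation $\mathcal O$ of maximum social welfare. By the Cauchy–Schwarz inequality and $u_i(O_i)\le1$,
$$\mathsf{SW}(\mathcal A)\ge\sum_i\frac{u_i(O_i)}{2n_i+3}\ge\frac{\left(\sum_i\sqrt{u_i(O_i)}\right)^2}{5n}\ge\frac{\mathsf{OPT}^2}{5n}.$$
Li et al. [2024, proof of Theorem 4.2] show that some complete EFM allocation has welfare at least $\frac1{2n}\sum_i u_i(M\cup D)$, which here equals $1/2$. The larger of these two guarantees is at least their geometric mean, $\mathsf{OPT}/\sqrt{10n}$.

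The matching lower bound holds because EFM coincides with EF1 when $D=\emptyset$, and the price of EF1 for scaled utilities is $\Omega(\sqrt n)$ [Bei et al., 2021b]. ∎

## 5 Conclusion and Future Work

We have answered the resource monotonicity question of Li et al. [2024] in the negative. For unscaled utilities, insisting on allocating the last good can cost an unbounded factor under EFM, EFXM and EFX. Nevertheless, completeness does not change the order of the worst-case price of EFM. Two questions remain open.

**Growth of the Price of Completeness.** For EFM, we know that it lies between $\Omega(\log\log n)$ and $O(n)$ for unscaled utilities, and between $2-o(1)$ and $O(\sqrt n)$ for scaled utilities. Is it bounded by a constant in the scaled case?

**Nash Welfare of Complete Allocations.** We have not optimized the constant $1/5$. Can a complete EFM allocation always attain half of the maximum Nash welfare, as a partial EFX allocation of indivisible goods can?
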